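# DISTRIBUTION-FREE CONVEX CONSTRAINT SETS WITH NON-NEGATIVE COEFFICIENTS: THE LARGEST POSSIBLE GAIN OVER TOLERANCE REGIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Allen and Braswell approximate the chance-constrained set $\{x\ge0\mid\Pr[Ax\le1]\ge\alpha\}$ by enforcing the constraint throughout a tolerance region. This report determines how much larger a convex set any other method can certify from $N$ observations.

Let $A$ be non-negative, and let a possibly randomized rule return a convex set that lies inside the chance-constrained set with confidence $\beta$ under every distribution. For any $\alpha'\le\alpha$ and $\beta'<\beta$, this set is contained in $K$ times the set obtained from a tolerance region of coverage $\alpha'$ and confidence $\beta'$. The factor $K$ does not depend on the dimension, the rule or the distribution. At fixed levels the least such factor has order $N^2$. If $\alpha'<\alpha$, it is asymptotic to

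$$\frac{(1-\alpha)^2N^2}{2(1-\alpha')\ln[(1-\beta')/(1-\beta)]}.$$

For monotone rules and $\alpha'<\alpha$, the least factor is linear in $N$, and its constant is also found. A quadratic upper bound holds for signed coefficients under a symmetry assumption when $1-\alpha'>2(1-\alpha)$. Without convexity, or with unrestricted signed coefficients, no finite factor suffices in general.

## CHAPTER I

## INTRODUCTION

The problem studied here is

$$\text{maximize } Z=cx\quad\text{subject to}\quad\Pr[Ax\le1]\ge\alpha,\quad x\ge0. \tag{1.1}$$

The $n$-dimensional row vector $A$ has an unknown distribution $F$, from which $N$ independent observations are available. Unless otherwise stated $A\ge0$, as when its elements are rates. The feasible set of (1.1) is denoted by $S(F)$.

### Chance-Constraints and Tolerance Regions

Allen and Braswell [1] use the statistically equivalent blocks of Tukey [2] to obtain a region $T$ with $F(T)\ge\alpha$ at confidence $\beta$. They then replace $S(F)$ by

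$$T^\circ=\{x\ge0\mid ax\le1\text{ for all }a\in T\}. \tag{1.2}$$

With a spherical region, the required sample size does not depend on $n$. The same two steps underlie the method of Margellos, Goulart and Lygeros [3], learning-based robust optimization [4], and probabilistic scaling [5].

Large coverage of $T$ is sufficient for $T^\circ\subset S(F)$, but it is not necessary. Bertsimas, Gupta and Kallus [6] stress this point and construct uncertainty sets that need not contain most of the population. The scenario approach [7] dispenses with regions, at the price of a sample size that grows with $n$. The margin bounds of Lauer [8] certify whole sets of decisions with no explicit dependence on $n$.

### Motivation and Objective

These alternatives raise the question of how much is lost by insisting on a tolerance region. An elementary argument, recalled in Chapter IV, limits the loss to a factor $n$. That bound says little in the case which motivates [1], where $n$ is large and data are scarce.

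The objective here is a converse to the construction (1.2). Every distribution-free convex set is shown to arise from a tolerance region, up to a dilation that is independent of $n$ and an arbitrarily small loss of confidence. Rules that attain the dilation asymptotically are then constructed. No earlier converse with a dimension-free factor is known to the writer.

Three ideas are borrowed. Comparing $F$ with the empirical distribution of about $N^2$ of its own draws is the device of Barber [9] and Lee and Barber [10] in distribution-free regression. Averaging non-negative functions so that they are large simultaneously is familiar from Nikishin's theorem [11]. The extremal rule uses a coincidence test, as in uniformity testing [12].

## CHAPTER II

## THEORY OF DISTRIBUTION-FREE RULES

This chapter defines the dilation factor and proves the inequality from which its upper bounds follow.

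### Definition of the Dilation Factor

All levels lie strictly between 0 and 1. Put

$$\varepsilon=1-\alpha,\quad\eta=1-\alpha',\quad\delta=1-\beta,\quad\delta'=1-\beta',\quad\ell=\ln(\delta'/\delta).$$

A *rule* assigns to the sample $A_1,\dots,A_N$ a closed convex set $\hat S$ with $0\in\hat S\subset R^n_+$. It may use auxiliary random numbers. It is assumed measurable, in the usual sense that $\hat S$ has a dense sequence of measurable selections. The rule is *valid* if

$$\Pr[\hat S\subset S(F)]\ge\beta\quad\text{for every }F\text{ on }R^n_+. \tag{2.1}$$

This is the guarantee provided by (1.2). Define

$$h(a)=\sup_{x\in\hat S}ax,\qquad T_K=\{a\mid h(a)\le K\}.$$

For $K>0$, the inclusion $\hat S\subset KT^\circ$ holds exactly when $T\subset T_K$. It is therefore enough to ask whether $T_K$ is a tolerance region. Call $K$ *admissible* if

$$f=\Pr\big[F\{h>K\}>\eta\big]\le\delta' \tag{2.2}$$

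for every $n$, every valid rule and every $F$. Relation (2.2) says that $T_K$ has coverage at least $\alpha'$ with confidence at least $\beta'$. In that case no linear objective attains more over $\hat S$ than $K$ times its supremum over the tolerance-region set $T_K^\circ$.

The *dilation factor* $K^*$ is the infimum of the admissible numbers.

### An Inequality for the Coverage

Let $g_M(j)$ be the probability that $j$ uniform draws from $M$ objects are distinct. Since $1-i/M\ge e^{-i/(M-i)}$,

$$g_M(j)=\prod_{i=0}^{j-1}\Big(1-\frac iM\Big)\ge\exp\Big[-\frac{j(j-1)}{2(M-j)}\Big],\qquad j<M. \tag{2.3}$$

**Lemma 2.1**

Let $1\le K\le M$ be integers, let $0\le w\le1$, and suppose that $v=wK/M\le\varepsilon$. With $J$ distributed as $\mathrm{Bin}(N,w)$, put

$$\pi=\Big(\frac{\alpha}{1-v}\Big)^N E\Big[g_M(J)\,\Pr\{\mathrm{Bin}(M-J,\eta)\ge K\mid J\}\Big], \tag{2.4}$$

where terms with $J>M$ are zero. Then $f\pi\le\delta$ for every valid rule and every $F$. In particular, $K$ is admissible if $\pi\ge e^{-\ell}$.

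**Proof**

Choose $0<p<1$ with $(1-p)(1-v)<\alpha$. Draw $Z_1,\dots,Z_M$ independently from $F$ and put $Z_*=\sum_iZ_i$. Let $F_M$ be their empirical distribution, let $F_*$ be the unit mass at $Z_*$, and set

$$Q=pF_*+(1-p)\big[wF_M+(1-w)F\big].$$

Generate $N$ observations as follows. Each receives an independent label, equal to $*$ with probability $p$, to each $i\in\{1,\dots,M\}$ with probability $(1-p)w/M$, and to 0 otherwise. The observation is then $Z_*$, $Z_i$ or a new draw from $F$, respectively. Given the $Z_i$, this is a random sample from $Q$. Validity gives

$$\Pr[\hat S\not\subset S(Q)]\le\delta. \tag{2.5}$$

Now condition on the labels instead. Suppose that $*$ does not occur and that the positive labels, $j$ in number, are distinct. This event has probability $(1-p)^N\Pr[J=j]\,g_M(j)$. The observations and the $M-j$ unused vectors $Z_i$ are then independent draws from $F$. Hence $F\{h>K\}>\eta$ with conditional probability $f$. Given a set $\hat S$ with this property, the probability that $K$ or more unused vectors satisfy $h(Z_i)>K$ is at least $\Pr[\mathrm{Bin}(M-j,\eta)\ge K]$.

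Select $K$ such indices and points $x_i\in\hat S$ with $Z_ix_i>K$. By convexity their average $x$ lies in $\hat S$. By non-negativity,

$$Z_*x\ge Z_ix\ge Z_ix_i/K>1$$

for each selected $i$. Thus $Q\{a\mid ax\le1\}\le(1-p)(1-v)<\alpha$, and the event in (2.5) occurs. Sum over $j$ and let $1-p$ increase to $\alpha/(1-v)$. ∎

## CHAPTER III

## THE LEAST DILATION FACTOR

This chapter first constructs a valid rule whose set is far larger than any tolerance region permits. That rule is then shown to be asymptotically extremal. Monotone rules and signed coefficients are treated afterward.

### Constructing a Large Distribution-free Set

Fix $K>0$ and $b,\gamma\in(0,1]$. Form a random set $B$ by including each index $1,\dots,n$ independently with probability $b$. Independently, toss a coin that shows heads with probability $\gamma$.

The sample is *accepted* if the coin shows heads and the observations are distinct members of the coordinate basis $e_1,\dots,e_n$. Let $D$ consist of those $j\in B$ for which $e_j$ was not observed. On acceptance, return

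$$\hat S=\Big\{x\ge0\ \Big|\ \sum_jx_j\le K,\ \ x_j=0\text{ for }j\notin D\Big\}. \tag{3.1}$$

Otherwise return $\{0\}$.

**Lemma 3.1**

Let $N\ge2$ and $m=(N-1)\varepsilon$. For every $n$, every $F$ and every $0<\lambda\le1$,

$$\Pr[\hat S\not\subset S(F)]\le\gamma\exp\big(-\lambda m+Kb\lambda^2/2\big). \tag{3.2}$$

**Proof**

Let $p_j=F\{e_j\}$, and let $p_0$ be the remaining probability. Denote the corresponding sample counts by $N_0,\dots,N_n$. Put $u_j=(N-1)p_j$, $\tau=b\lambda$, $s=\tau/2$, and

$$X=u_0+\sum_{j\in D}(u_j-s)_+.$$

A point of (3.1) has at most $K$ coordinates above 1, all of them in $D$. Therefore $(N-1)F\{ax>1\}\le Ks+X$. Failure thus requires both acceptance and $X>m-Ks$.

Averaging over the coin and over $B$ gives

$$E[e^{\lambda X};\text{ acceptance}]=\gamma\,E\prod_{j=0}^n\psi_j(N_j).$$

Here $\psi_0(0)=e^{\lambda u_0}$, while for $j\ge1$

$$\psi_j(0)=1+b\big(e^{\lambda(u_j-s)_+}-1\big),\qquad\psi_j(1)=1.$$

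All other values are zero.

Multinomial counts are negatively associated, so $E\prod\psi_j(N_j)\le\prod E\psi_j(N_j)$ for non-negative, non-increasing functions $\psi_j$ [13]. Each factor on the right will be shown to be at most 1.

The first factor is $(1-p_0)^Ne^{\lambda u_0}\le1$. For $j\ge1$, write $u=u_j$. Then $\Pr[N_j=0]\le e^{-u}$ and

$$\Pr[N_j\le1]=(1-p_j)^{N-1}(1+u)\le e^{-u}(1+u)\le1.$$

This settles the case $u\le s$. If $u>s$, the convexity inequality $e^{\lambda z}-1\le\lambda(e^z-1)$ gives

$$
\begin{aligned}
E\psi_j(N_j)&\le e^{-u}\big[1+u+\tau(e^{u-s}-1)\big]\\
&=(1+u-\tau)e^{-u}+\tau e^{-\tau/2}\\
&\le e^{-\tau}+\tau e^{-\tau/2}\le1.
\end{aligned}
$$

The last step is $\tau\le2\sinh(\tau/2)$. Markov's inequality now yields (3.2). ∎

### Arbitrary Convex Constraint Sets

Lemma 3.1 suggests the quantity

$$\Gamma(m,\ell)=\sup_{0<\lambda\le1}\frac{2(\lambda m-\ell)_+}{\eta\lambda^2}. \tag{3.3}$$

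It is infinite if $\ell\le0<m$. For $\ell>0$,

$$
\Gamma(m,\ell)=
\begin{cases}
0,&m\le\ell,\\
2(m-\ell)/\eta,&\ell\le m\le2\ell,\\
m^2/(2\eta\ell),&m\ge2\ell.
\end{cases}
$$

**Theorem 3.1**

For non-negative coefficients and $N\ge2$, the dilation factor has the following properties.

(a) $K^*\ge\Gamma((N-1)\varepsilon,\ell)$. In particular, $K^*=\infty$ if $\beta'\ge\beta$.

(b) If $\alpha'\le\alpha$ and $\beta'<\beta$, then $K^*\le CN^2$, where $C$ depends only on $\alpha,\beta,\beta'$.

(c) If $\eta\ge2\varepsilon$ and $\ell>\ln6$, then

$$K^*\le4+4\,\Gamma\big(N\ln(1/\alpha),\ \ell-\ln6\big).$$

(d) Fix $\beta'<\beta$ and $r>1$. Let $N,\varepsilon,\eta$ vary so that $\eta\ge r\varepsilon$, $N\varepsilon\ge r\ell$ and $\Gamma(N\varepsilon,\ell)\to\infty$. Then

$$K^*/\Gamma(N\varepsilon,\ell)\to1.$$

In particular, at fixed levels $\alpha'<\alpha$ and $\beta'<\beta$, one has $K^*\sim\varepsilon^2N^2/(2\eta\ell)$ as $N\to\infty$.

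**Proof**

(Part a)

Let $m=(N-1)\varepsilon$ and $0<K<\Gamma(m,\ell)$. Some $\lambda\in(0,1]$ satisfies $K\eta\lambda^2/2<\lambda m-\ell$. Choose $b>\eta$ and $\gamma>\delta'$ so close to $\eta$ and $\delta'$ that the bound (3.2) is at most $\delta$. The rule (3.1) is then valid in every dimension.

Take $F$ uniform on $e_1,\dots,e_n$, and let $n\to\infty$. The probability of acceptance tends to $\gamma$, and $|D|/n\to b$ in probability. On acceptance, $h(e_j)=K$ for $j\in D$. Hence, for any $K'<K$,

$$\Pr\big[F\{h>K'\}>\eta\big]\to\gamma>\delta'.$$

No number below $K$ is admissible.

(Part b)

Choose $0<t<\varepsilon/2$ and an integer $C\ge2/t^2$. Apply Lemma 2.1 with

$$w=1,\qquad M=CN^2,\qquad K=\lfloor(\varepsilon-t/N)M\rfloor.$$

Then $J=N$ and $\varepsilon-2t/N\le v\le\varepsilon$. The first factor of (2.4) is at least $e^{-2t/\alpha}$, and $g_M(N)\ge1-1/(2C)$.

The binomial variable in (2.4) has variance at most $M/4$. Its mean exceeds $K$ by at least $tM/N-N\ge tM/(2N)$. By Tchebysheff's inequality,

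$$\pi\ge e^{-2t/\alpha}\Big(1-\frac1{2C}\Big)\Big(1-\frac1{t^2C}\Big).$$

This exceeds $e^{-\ell}$ if $t$ is taken small and then $C$ large.

(Part c)

Write $m=N\ln(1/\alpha)$ and $\ell_1=\ell-\ln6$. Take

$$K=\max\{4,\lceil4\Gamma(m,\ell_1)\rceil\},\qquad M=\lfloor2K/\eta\rfloor,\qquad y=\min\{m,K\eta/4\}.$$

Let $v=1-e^{-y/N}$ and $w=vM/K$. Then $v\le\varepsilon$, $w\le1$ and $EJ\le2y/\eta$.

A binomial variable with mean $\mu$ is at most $\lceil\mu\rceil$ with probability at least $1/2$, and at least $\lfloor\mu\rfloor$ with probability at least $1/2$ [14]. Thus $J\le2y/\eta+1$ with probability at least $1/2$. On that event,

$$M-J\ge2K/\eta-K/2-2\ge K/\eta.$$

The binomial probability in (2.4) is then at least $1/2$, and (2.3) gives $g_M(J)\ge\exp[-2y^2/(K\eta)-y/K]$. Since $y/K\le1/4$ and $4e^{1/4}<6$,

$$\pi\ge\tfrac16\exp\big[-m+y-2y^2/(K\eta)\big].$$

Put $\lambda=4y/(K\eta)\in(0,1]$. Either $\lambda=1$ or $y=m$, so

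$$m-y+\frac{2y^2}{K\eta}=\lambda m-\frac{\lambda^2K\eta}{8}\le\ell_1,$$

where the inequality follows from $K\ge4\Gamma(m,\ell_1)$ and (3.3). Hence $\pi\ge e^{-\ell}$.

(Part d)

Write $m=N\varepsilon$ and $\Gamma=\Gamma(m,\ell)$. Since $\Gamma\le m^2/(2\eta\ell)$, both $N$ and $m/\eta$ tend to infinity. Because $m\ge r\ell$, replacing $m$ by $(1-1/N)m$ changes $\Gamma$ by a factor tending to 1. Part (a) therefore gives $\liminf K^*/\Gamma\ge1$.

For the upper bound put

$$y=\min\{m,2(m-\ell)\},\qquad\theta=\min\{\ell,m-\ell\}.$$

Then $y^2/(2\eta\Gamma)=\theta$ and $m-y+\theta=\ell$. Both $\theta$ and $y/m$ stay between positive constants. Fix $1<q<r$ and take

$$K=\lceil q^2\Gamma\rceil,\quad M=\lfloor qK/\eta\rfloor,\quad v=y/N,\quad w=vM/K.$$

Here $v\le\varepsilon$ and $w\le q/r<1$. Also

$$EJ\sim qy/\eta\to\infty,\qquad(EJ)^2/(2M)=\theta/q+o(1).$$

It follows that $J/EJ\to1$ and $J/M\to0$ in probability. Consequently $(M-J)\eta/K\to q>1$, and the binomial probability in (2.4) tends to 1 in probability. By (2.3), the expectation in (2.4) is at least $e^{-\theta/q}-o(1)$.

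The first factor of (2.4) is $e^{y-m+o(1)}$. Indeed, it equals 1 when $y=m$, and otherwise $y<m<2\ell$ while $N\to\infty$. Therefore

$$\pi\ge\exp\big[-\ell+\theta(1-1/q)-o(1)\big],$$

which eventually exceeds $e^{-\ell}$. Thus $\limsup K^*/\Gamma\le q^2$. Let $q$ decrease to 1. ∎

**Example 3.1**

The spherical set of [1] uses the least $N$ for which $\alpha^N\le\delta$. Suppose that $\eta\ge2\varepsilon$ and $\delta\le(\delta')^2/72$. In the notation of part (c), $m\le\ln(2/\delta)$, so

$$m-\ell_1\le\ln(12/\delta')\le\ell_1.$$

It follows that

$$K^*\le4+\frac{8}{1-\alpha'}\ln\frac{12}{1-\beta'}. \tag{3.4}$$

At this sample size, the gain over a tolerance region with levels $\alpha',\beta'$ is bounded in terms of those two levels alone.

### Monotone Constraint Sets

Call a rule *monotone* if, for fixed auxiliary random numbers,

$$\{A_1,\dots,A_N\}\subset\{A'_1,\dots,A'_N\}\quad\text{implies}\quad\hat S(A)\supset\hat S(A').$$

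A rule that imposes one constraint for each observation is monotone. The spherical set of [1] and the hard-margin sets of [8] have this form. Let $K^*_{\rm mon}$ be the dilation factor when only monotone rules are allowed.

**Theorem 3.2**

For non-negative coefficients and fixed levels $\alpha'<\alpha$ and $\beta'<\beta$,

$$K^*_{\rm mon}\sim\frac{\varepsilon N}{\ln(\eta/\varepsilon)}\qquad(N\to\infty).$$

**Proof**

(Sufficient)

Fix $0<t<\ln(\eta/\varepsilon)$, and put $M=\lceil N/t\rceil$ and $K=\lfloor\varepsilon M\rfloor+1$. Draw $Z_1,\dots,Z_M$ from $F$, and obtain a sample $A$ from $F_M$ by means of $N$ uniform labels. Form a second sample $A'$ by replacing every repeated use of a label with a new draw from $F$. Monotonicity gives $\hat S(A')\subset\hat S(A)$.

Let $U$ be the number of unused labels. Given the labels, the entries of $A'$ and the unused $Z_i$ are independent draws from $F$. If $K$ unused vectors have $h>K$ for the set $\hat S(A')$, the averaging step of Lemma 2.1 produces a point of $\hat S(A)$ outside $S(F_M)$. Hence

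$$f\,\Pr[\mathrm{Bin}(U,\eta)\ge K]\le\delta.$$

Now $EU=M(1-1/M)^N$ and $\operatorname{Var}U\le M$, so $U/M\to e^{-t}$ in probability. Since $\eta e^{-t}>\varepsilon$, the displayed probability tends to 1. Thus $K\sim\varepsilon N/t$ is admissible for monotone rules when $N$ is large. Let $t$ increase to $\ln(\eta/\varepsilon)$.

(Necessary)

Fix $\eta<b<1$ and $0<\varepsilon_1<\varepsilon$. Put

$$t=\ln(b/\varepsilon_1),\qquad K=\varepsilon_1N/t,\qquad s=t^2/(1+t).$$

Use (3.1) without the coin, and accept every sample of basis vectors, whether or not they are distinct. This rule is monotone. With $p_j$ as in Lemma 3.1, each point of its set has violation probability at most

$$p_0+Ks/N+X,\qquad X=\sum_{j\in D}(p_j-s/N)_+.$$

The tangent at $t$ to the convex function $ue^u$, $u\ge0$, gives $ue^u\ge(1+t)e^t(u-s)$. Applying this with $u=Np_j$,

$$EX\le b\sum_{j\ge1}(p_j-s/N)_+e^{-Np_j}\le\frac{be^{-t}}{1+t}=\frac{\varepsilon_1}{1+t}.$$

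Therefore $Ks/N+EX\le\varepsilon_1$. The events $\{j\in D\}$ have non-positive pairwise covariances, because $1-p_i-p_j\le(1-p_i)(1-p_j)$. Hence

$$\operatorname{Var}X\le\sum_{j\ge1}p_j^2e^{-Np_j}\le1/N.$$

Put $\xi=(\varepsilon-\varepsilon_1)/2$. If $p_0>\xi$, acceptance has probability at most $e^{-N\xi}$. Otherwise failure requires $X>EX+\xi$, which has probability at most $1/(N\xi^2)$. The rule is thus valid for large $N$, in every dimension.

Under the uniform distribution on the basis, $F\{h=K\}=|D|/n\to b>\eta$ in probability as $n\to\infty$. Hence $K^*_{\rm mon}\ge K$. Let $b\to\eta$ and $\varepsilon_1\to\varepsilon$. ∎

### Coefficients of Either Sign

The averaging step can fail when coefficients are negative, since one point may cancel the violation caused by another. Symmetry limits this cancellation. The following result is proved in the Appendix.

**Theorem 3.3**

Let a rule return closed convex sets containing 0. Suppose that, for every distribution on $R^n$, all points of its set satisfy the chance-constraint simultaneously with confidence at least $\beta$. Assume either that

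(i) the sets lie in $R^n_+$ and $F$ is symmetric about a point $d\ge0$, or

(ii) the restriction $x\ge0$ is dropped, the sets are symmetric about 0, and $F$ is arbitrary.

Let $\eta>2\varepsilon$, $\beta'<\beta$ and $\kappa>4\varepsilon^2/(\eta\ell)$. Then (2.2) holds for this $F$ with $K=\kappa N^2$, once $N$ exceeds a number depending only on $\kappa$ and the levels.

Case (i) includes all normal distributions with non-negative means.

## CHAPTER IV

## COMPARATIVE ANALYSIS

This chapter illustrates the bounds and examines the assumptions behind them.

### Numerical Values

Table 4.1 evaluates parts (a) and (c) of Theorem 3.1. Its first row is the sample size required by the spherical method.

**Table 4.1.** Bounds on $K^*$ with $\alpha=.99$, $\beta=1-10^{-6}$ and $\alpha'=\beta'=.90$

| $N$ | Lower bound | Upper bound |
|---:|---:|---:|
| 1,375 | 44 | 332 |
| 2,750 | 328 | 1,576 |
| 13,750 | 8,209 | 39,294 |

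### Role of the Assumptions

**A. In dimension $n$, the factor $n$ suffices with no loss in either level.** This is the familiar proportional-fairness argument. For compact $\hat S$, let $x^*$ maximize the product of those coordinates that do not vanish identically on $\hat S$. The optimality condition gives $\sum x_j/x_j^*\le n$ over these coordinates, for all $x\in\hat S$. Thus $h(a)\le n\,ax^*$, and $\hat S\subset S(F)$ implies $F\{h>n\}\le\varepsilon$. Unbounded sets follow by intersecting with increasing balls.

For fixed $b$ and $\gamma$, the example in Theorem 3.1(a) needs only $n\ge CN^2$, with $C$ depending on these constants and the levels. In lower dimension it can be applied to the first $\lfloor\sqrt{n/C}\rfloor$ observations. At fixed levels $\alpha'\le\alpha$ and $\beta'<\beta$, the least factor in dimension $n$ therefore has order $\min\{n,N^2\}$ when both $n$ and $N$ are large.

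**B. Randomization affects only the constant.** With $b=\gamma=1$, the rule (3.1) is deterministic. By Lemma 3.1 it is valid with $K=(N-1)^2\varepsilon^2/[2\ln(1/\delta)]$ once $(N-1)\varepsilon\ge2\ln(1/\delta)$.

**C. Assuming a density does not escape the upper bounds of Theorem 3.1.** Suppose that the rule is valid only for distributions with densities, and that $F$ has one. Partition the orthant into cubes of equal size. In Lemma 2.1, replace the mass at $Z_i$ by $F$ conditioned on the cube containing $Z_i$. Replace $F_*$ by the uniform distribution on a cube that dominates all these cubes coordinatewise. Let the first use of label $i$ return $Z_i$, and let later uses return new conditional draws.

Given the cubes, the sample comes from a distribution with a density, so (2.5) holds. When the labels are distinct and $*$ is absent, the averaged point $x$ does not depend on the partition. Each strict inequality $Z_ix>1$ extends to the whole cube once the cubes are small enough. Fatou's lemma then recovers Lemma 2.1.

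**D. Neither convexity nor a condition on signs can be omitted.** Consider the two choices

$$a_j=e_j,\qquad G=\bigcup_j[0,Ke_j],$$

and

$$a_j=2e_j-(1,\dots,1),\qquad G=\Big\{x\ge0\ \Big|\ \sum_jx_j\le K\Big\}.$$

The first set is not convex, and the second choice has signed coefficients. In both, a point of $G$ violates at most one of the constraints $a_jx\le1$.

Return $G$ if the observations are distinct members of $\{a_1,\dots,a_n\}$, and return $\{0\}$ otherwise. If $G\not\subset S(F)$, then some $a_j$, together with the vectors outside this list, has probability above $\varepsilon$. Acceptance allows at most one observation in that set. The rule is therefore valid whenever $\Pr[\mathrm{Bin}(N,\varepsilon)\le1]\le\delta$, whatever the value of $K$.

Under the uniform distribution on the $a_j$, acceptance has probability near 1 for large $n$. On acceptance, $h=K$ almost surely. No finite dilation factor exists in either case.

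## CHAPTER V

## CONCLUSIONS AND EXTENSIONS

For non-negative coefficients, every valid convex rule is a tolerance-region rule up to a dimension-free dilation and a loss of confidence. In the range of Theorem 3.1(d), with $N_0=\ell/\varepsilon$, the least dilation is asymptotically

$$\frac{2\varepsilon}{\eta}(N-N_0)\quad\text{for }N\le2N_0,\qquad\frac{\varepsilon}{\eta}\cdot\frac{N^2}{2N_0}\quad\text{for }N\ge2N_0.$$

The possible gain is thus linear in the surplus of observations at first, and quadratic afterward. Monotone rules cannot attain the quadratic rate at fixed levels with $\alpha'<\alpha$.

The upper bounds of Theorems 3.1 and 3.2 also hold for joint chance-constraints with a non-negative matrix $A$. It is enough to read $ax$ as the largest row value. The proofs use only that this value is non-decreasing in $a$ and in $x$, and positively homogeneous in $x$.

The lower bounds are worst-case results. They do not assert large gains for the gamma variates simulated in [1]. Also, the region $T_K$ need not be a sphere or a union of statistically equivalent blocks. The exact constants for $\alpha'=\alpha$ and for Theorem 3.3 are not determined here.

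## APPENDIX

## PROOF OF THEOREM 3.3

In both cases,

$$\sup_{x\in\hat S}F\{ax<-1\}\le\sup_{x\in\hat S}F\{ax>1\}. \tag{A.1}$$

In case (i) this follows from $F\{ax<-1\}=F\{ax>1+2dx\}$ and $dx\ge0$. In case (ii), replace $x$ by $-x$.

Choose $w$ with $2\varepsilon/\eta<w<1$ and $\eta w^2/\kappa<\ell$. Put $K=\kappa N^2$ and $M=\lfloor K/(2\eta)\rfloor$. Use the sampling scheme of Lemma 2.1 with $p=0$, so that (2.5) still holds. By (2.3) and the law of large numbers, the positive labels are distinct with probability at least $e^{-\eta w^2/\kappa}-o(1)$. All error terms below are uniform in $n$, $F$ and the rule.

Condition on such labels and on a set $\hat S$ for which $H=\{h>K\}$ has $F(H)>\eta$. Retain $M-N$ unused vectors $Z_i$, which are independent draws from $F$. Let $V$ be the largest number of the constraints $Z_ix\le1$ violated by a single $x\in\hat S$. It will be shown that

$$EV\ge(\eta/2-o(1))M. \tag{A.2}$$

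This is immediate if some $x\in\hat S$ has $F\{ax>1\}\ge\eta/2$. Otherwise (A.1) gives $F\{ax<-1\}\le\eta/2$ for every $x\in\hat S$.

In the latter case put $k=\lfloor\eta(M-N)-M^{2/3}\rfloor$, so that $k\le K/2$. With probability $1-o(1)$, at least $k$ retained vectors lie in $H$. Given which ones do, the first $k$ are independent with distribution $F(\cdot\mid H)$. For each of them choose $x_i\in\hat S$, as a measurable function of $Z_i$, with $Z_ix_i>K$. Let $x$ be the average of these $k$ points.

The point $x-x_i/k$ belongs to $\hat S$, since $\hat S$ is convex and contains 0. It is independent of $Z_i$. Therefore

$$\Pr[Z_i(x-x_i/k)<-1]\le\frac{\eta/2}{F(H)}\le\frac12.$$

Outside this event, $Z_ix>K/k-1\ge1$. Hence $EV\ge(1-o(1))k/2$, which proves (A.2).

Changing one retained vector changes $V$ by at most 1. A function of at most $M$ independent variables with this property has variance at most $M$, by the Efron–Stein inequality [15]. Since $w\eta/2>\varepsilon$, it follows that $wV/M>\varepsilon$ with probability $1-o(1)$. On that event some point of $\hat S$ violates the chance-constraint under $Q$. Thus

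$$\delta\ge f\,\big(e^{-\eta w^2/\kappa}-o(1)\big).$$

Because $\eta w^2/\kappa<\ell$, this gives $f\le\delta'$ for large $N$. ∎

## LIST OF REFERENCES

1. Allen, F. M., and R. N. Braswell, "Chance-Constrained Linear Programming with Distribution-Free Constraints," Technical Report No. 59, Project THEMIS, University of Florida, December 1971.

2. Tukey, J. W., "Non-Parametric Estimation II. Statistically Equivalent Blocks and Tolerance Regions: The Continuous Case," *Ann. Math. Stat.*, 18, 529–539 (1947).

3. Margellos, K., P. Goulart and J. Lygeros, "On the Road Between Robust Optimization and the Scenario Approach for Chance Constrained Optimization Problems," *IEEE Trans. Automatic Control*, 59, 2258–2263 (2014).

4. Hong, L. J., Z. Huang and H. Lam, "Learning-Based Robust Optimization: Procedures and Statistical Guarantees," *Management Science*, 67, 3447–3467 (2021).

5. Mammarella, M., V. Mirasierra, M. Lorenzen, T. Alamo and F. Dabbene, "Chance-Constrained Sets Approximation: A Probabilistic Scaling Approach," *Automatica*, 137, 110108 (2022).

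6. Bertsimas, D., V. Gupta and N. Kallus, "Data-Driven Robust Optimization," *Math. Programming*, 167, 235–292 (2018).

7. Campi, M. C., and S. Garatti, "The Exact Feasibility of Randomized Solutions of Uncertain Convex Programs," *SIAM J. Optimization*, 19, 1211–1230 (2008).

8. Lauer, F., "Margin Theory for the Scenario-Based Approach to Robust Optimization in High Dimension," arXiv:2303.03891 (2023).

9. Barber, R. F., "Is Distribution-Free Inference Possible for Binary Regression?" *Electronic J. Statistics*, 14, 3487–3524 (2020).

10. Lee, Y., and R. F. Barber, "Distribution-Free Inference for Regression: Discrete, Continuous, and In Between," *Advances in Neural Information Processing Systems*, 34 (2021).

11. Nikishin, E. M., "Resonance Theorems and Superlinear Operators," *Russian Math. Surveys*, 25 [6], 125–187 (1970).

12. Paninski, L., "A Coincidence-Based Test for Uniformity Given Very Sparsely Sampled Discrete Data," *IEEE Trans. Information Theory*, 54, 4750–4755 (2008).

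13. Joag-Dev, K., and F. Proschan, "Negative Association of Random Variables with Applications," *Ann. Statistics*, 11, 286–295 (1983).

14. Kaas, R., and J. M. Buhrman, "Mean, Median and Mode in Binomial Distributions," *Statistica Neerlandica*, 34, 13–18 (1980).

15. Boucheron, S., G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013, Chapter 3.
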